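\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{subsection}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

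\title[Bernoulli random fields with degenerate variance]
{Normal approximation for weighted sums of Bernoulli random fields
whose long-run variance may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a weighted sum, with weights $b$, of a centered functional of an
i.i.d.\ random field on $\Z^d$, and let $2<p\leq\infty$. If the $\mathbb L^p$
physical dependence coefficients are summable against
$(1+\norm{j}_\infty)^{d(1/2-1/p)}$, then the Kolmogorov distance between
$S/\norm S_2$ and the normal law is $O(\norm b_{\ell^p}/\norm S_2)$. The
long-run variance is allowed to be zero. In the case $p=\infty$, sums over
arbitrary finite sets are therefore asymptotically normal whenever their
variance diverges, with the optimal rate. For every $p$ and $d$, the power in
the dependence condition cannot be replaced by a function of smaller order,
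even for the central limit theorem. For $p\geq4$ we also obtain the best
exponent in the bound when this power is raised, up to $d/2$.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

Let $\Phi$ be the standard normal distribution function. For a centered random
variable $S$ with $0<\norm S_2<\infty$, put
\[
\Delta(S):=\sup_{t\in\R}\bigl|\mathbb P\{S\leq t\norm S_2\}-\Phi(t)\bigr|.
\]
If $S$ is a sum of independent centered variables bounded by one, the theorem
of Berry \cite{Berry} and Esseen \cite{Esseen} gives
$\Delta(S)\leq C/\norm S_2$. The number of summands plays no role: a large
variance is enough. We look for a statement of this kind for the following
random fields.

\begin{Definition}
A random field $(X_i)_{i\in\Z^d}$ is Bernoulli if
$X_i=f((\eps_{i-u})_{u\in\Z^d})$ for all $i$, where $f$ is measurable and the
innovations $\eps_u$, $u\in\Z^d$, are i.i.d.
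\end{Definition}

All our Bernoulli fields are centered and square integrable. Given weights
$b\in\ell^2(\Z^d)$, we study
\begin{equation}\label{eq:S}
S:=\sum_{i\in\Z^d}b_iX_i,\qquad \sigma:=\norm S_2 .
\end{equation}
The central limit theorems of El Machkouri, Voln\'y and Wu \cite{EVW} and of
Klicnarov\'a, Voln\'y and Wang \cite{KVW} describe $S/\sigma$ when $\sigma$ has
its largest possible order, namely $\norm b_{\ell^2}$. The convergence rates of
Giraudo \cite{Giraudo}, and the optimal rates of Jirak \cite{Jirak16,Jirak26}
in dimension one, assume that the long-run variance $\sum_j\Cov(X_0,X_j)$ is
positive. This leaves out the hyperuniform fields, for which the variance of a
sum over a domain may grow like the size of the boundary, or more slowly (see
\cite{KY} for random measures). Approximation by $m$-dependent fields, used in
\cite{EVW,KVW,Giraudo}, is poorly suited to this case, since its error is
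measured by $\norm b_{\ell^2}$ and not by $\sigma$.

A diverging variance is known to be sufficient for partial sums of linear
processes \cite[Theorem~18.6.5]{IL} and of linear fields on rectangles
\cite{MW}. For bounded additive functionals of uniformly elliptic Markov
chains, the rate $1/\sigma$ is proved in \cite{DH}. These arguments rely on
linearity or on a one-dimensional structure. Methods based on zero-free regions
\cite{MS,DGTT} work in any dimension, but they need analyticity and lose a
logarithm of the volume.

We prove that, under polynomial decay of the $\mathbb L^p$ physical dependence
measure, $\sigma$ only has to be compared with $\norm b_{\ell^p}$. This is the
norm which appears in the Rosenthal inequality of \cite{Giraudo}. We also find
the exact power of decay that is needed.

The proof uses Stein's method. The innovations are resampled one at a time in a
random order, as in Chatterjee \cite{Chatterjee}, and the Kolmogorov distance is
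reached by the monotonicity argument of Shao and Zhang \cite{SZ}. Lu, Wang and
Zhang \cite{LWZ} have combined the latter with a Doob decomposition for
sequences. The error terms contain the effect on $X_i$ of resampling two
innovations. The new step is to avoid estimating this mixed difference. We move
one of the two differences to the other factors by a discrete integration by
parts. After averaging over the order, the resulting second differences are
controlled by a variance alone.

Subsection~\ref{sub:back} introduces the dependence coefficients.
Subsection~\ref{sub:main} states the results and compares them with earlier
rates. The proofs are in Section~\ref{sec:proofs}.

\subsection{Background}\label{sub:back}

We use the following notation.
\begin{enumerate}[label=(N.\arabic*)]
\item For $2<p\leq\infty$, the number $q\in[2,\infty)$ is defined by
$1/q=1/2-1/p$.
\item For $j\in\Z^d$, $\norm j_\infty$ is the maximum norm and $\abs j$ the
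Euclidean norm. For a finite set, $\abs\cdot$ is the cardinality.
\item For a finite $\Lambda\subset\Z^d$, we write
$S_\Lambda:=\sum_{i\in\Lambda}X_i$ and $\sigma_\Lambda:=\norm{S_\Lambda}_2$.
\item $C$ is an absolute constant and $C_p$ depends only on $p$. Their values
may change from line to line.
\end{enumerate}

\begin{Definition}[\cite{Wu,EVW}]
Let $X_j^*$ be obtained from $X_j$ by replacing $\eps_0$ with an independent
copy. The physical dependence measure is $\delta_{j,p}:=\norm{X_j-X_j^*}_p$.
\end{Definition}

Suppose that $\sum_j\delta_{j,2}<\infty$. By Propositions~1 and~2 of
\cite{EVW}, the covariances are then summable, the series \eqref{eq:S}
converges in $\mathbb L^2$, and
\begin{equation}\label{eq:EVW}
\sigma\leq2\norm b_{\ell^2}\sum_{j}\delta_{j,2}.
\end{equation}
For $\alpha\geq0$ we set
\begin{equation}\label{eq:K}
K_{p,\alpha}:=\inf\sum_{n\geq1}n^\alpha\delta_{j_n,p}
\leq\sum_{j\in\Z^d}(2\norm j_\infty+1)^{d\alpha}\delta_{j,p},
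\end{equation}
where the infimum is over all enumerations $(j_n)_{n\geq1}$ of $\Z^d$. The
inequality follows by enumerating in order of increasing maximum norm.

\begin{Example}
Let $Y_i=g(\sum_ua_u\eps_{i-u})$, where $g$ is $1$-Lipschitz,
$a\in\ell^1(\Z^d)$ and $\eps_0\in\mathbb L^p$. The coefficients of
$(Y_i-\E Y_i)$ are at most $2\norm{\eps_0}_p\abs{a_j}$. Thus $p=\infty$ is
available for bounded innovations. Take $d$ such fields $Y^1,\dots,Y^d$ with
the same innovations, and let $X_i=\sum_{r=1}^d(Y^r_i-Y^r_{i-e_r})$, where
$(e_r)$ is the canonical basis. By \eqref{eq:EVW}, $\sigma_\Lambda^2$ is at most
a constant times the number of boundary points of $\Lambda$, so the long-run
variance is zero.
\end{Example}

\subsection{Main results}\label{sub:main}

Our first result is a Berry--Esseen inequality in terms of the exact variance.

\begin{Theorem}\label{thm:BE}
Assume that
\begin{enumerate}[label=\textup{(\alph*)}]
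\item either $2<p\leq\infty$ and $\alpha=1/q$,
\item or $4\leq p\leq\infty$ and $1/q\leq\alpha\leq1/2$.
\end{enumerate}
Let $(X_i)_{i\in\Z^d}$ be a centered Bernoulli random field with
$K_{p,\alpha}<\infty$. For every $b\in\ell^2(\Z^d)$ such that $\sigma>0$,
\begin{equation}\label{eq:BE}
\Delta(S)\leq C_p\left(\frac{K_{p,\alpha}\norm b_{\ell^p}}{\sigma}\right)^{q\alpha}.
\end{equation}
\end{Theorem}

The exponent $q\alpha$ equals $1$ in case (a), and it equals $p/(p-2)$ when
$\alpha=1/2$.

\begin{Remark}
The constant does not depend on $d$. The proof does not use stationarity
either. For finitely supported weights, \eqref{eq:BE} holds for any centered
square integrable functions $X_i$ of independent variables $\eps_u$, if
$\delta_{j,p}$ denotes the supremum over $i$ of the $\mathbb L^p$-norm of the
change in $X_i$ when $\eps_{i-j}$ is resampled.
\end{Remark}

For the central limit theorem, the ratio $\norm b_{\ell^p}/\sigma$ need not tend
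to zero when $p$ is finite.

\begin{Theorem}\label{thm:CLT}
Let $2<p\leq\infty$ and let $(X_i)$ be a centered Bernoulli random field such
that
\begin{equation}\label{eq:cond}
\sum_{j\in\Z^d}(1+\norm j_\infty)^{d(1/2-1/p)}\,\delta_{j,p}<\infty .
\end{equation}
Let $S_N$ and $\sigma_N>0$ be given by \eqref{eq:S} with weights
$b_N\in\ell^2(\Z^d)$. If
\[
\norm{b_N}_{\ell^p}=O(\sigma_N)\quad\text{and}\quad
\norm{b_N}_{\ell^\infty}=o(\sigma_N),
\]
then $\Delta(S_N)\to0$.
\end{Theorem}

Indicator weights give the following statement. Nothing is assumed about the
shape of the sets.

\begin{Corollary}\label{cor:sets}
Let $(X_i)$ be a centered Bernoulli random field satisfying \eqref{eq:cond}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $2<p<\infty$. If $\abs{\Lambda_N}\to\infty$ and
$\liminf_N\sigma_{\Lambda_N}\abs{\Lambda_N}^{-1/p}>0$, then
$\Delta(S_{\Lambda_N})\to0$.
\item Let $p=\infty$. For every finite $\Lambda$ with $\sigma_\Lambda>0$,
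\[
\Delta(S_\Lambda)\leq CK_{\infty,1/2}/\sigma_\Lambda .
\]
If moreover $X_0$ takes its values in a translate of $\Z$ and
$\sigma_\Lambda\geq1$, then $\Delta(S_\Lambda)\geq1/(9\sigma_\Lambda)$.
\end{enumerate}
\end{Corollary}

The weight in the dependence condition, the growth required of the variance and
the exponent in \eqref{eq:BE} are all optimal, in the following sense.

\begin{Theorem}\label{thm:sharp}
Let $d\geq1$ and $2<p\leq\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $w\colon\N\to[0,\infty)$ satisfy $w(t)=o(t^{d(1/2-1/p)})$. There are a
bounded centered Bernoulli field with
$\sum_jw(\norm j_\infty)\delta_{j,\infty}<\infty$ and cubes $\Lambda_r$ such
that $\sigma_{\Lambda_r}\abs{\Lambda_r}^{-1/p}\to\infty$ and
$\liminf_r\Delta(S_{\Lambda_r})>0$.
\item Let $p<\infty$ and let $\omega\colon\N\to(0,\infty)$ tend to zero. There
are a bounded centered Bernoulli field satisfying \eqref{eq:cond} and cubes
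$\Lambda_r$ such that $\sigma_{\Lambda_r}\to\infty$,
$\sigma_{\Lambda_r}\geq\omega(\abs{\Lambda_r})\abs{\Lambda_r}^{1/p}$ and
$\liminf_r\Delta(S_{\Lambda_r})>0$.
\item For each pair $(p,\alpha)$ allowed in Theorem~\ref{thm:BE}, that theorem
becomes false if $q\alpha$ is replaced by a larger exponent.
\end{enumerate}
\end{Theorem}

On Euclidean balls in dimension at least two, no hypothesis on the variance of
the sums remains to be checked. The first item below is a lattice version of a
phenomenon which goes back to Beck \cite{Beck}; see also \cite{KY}.

\begin{Theorem}\label{thm:balls}
Let $d\geq2$ and $\Lambda_R:=\{i\in\Z^d:\abs i\leq R\}$. Let $(X_i)$ be a
centered Bernoulli random field which is not identically zero, and let
$R\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_j\delta_{j,2}<\infty$, then
$\liminf R^{1-d}\sigma_{\Lambda_R}^2>0$.
\item If $\sum_j(1+\norm j_\infty)^{1/2}\delta_{j,2d/(d-1)}<\infty$, then
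$\Delta(S_{\Lambda_R})\to0$.
\item If $\sum_j(1+\norm j_\infty)^{d/2}\delta_{j,\infty}<\infty$, then
$\Delta(S_{\Lambda_R})=O(R^{-(d-1)/2})$.
\end{enumerate}
\end{Theorem}

The rate in (iii) is attained by $X_i=\eps_i-\eps_{i-e_1}$ with Rademacher
innovations, in view of Corollary~\ref{cor:sets}~(ii).

We now compare Theorem~\ref{thm:BE} with earlier rates. Consider bounded weights
supported by $N$ sites.

Suppose first that $\sigma^2$ is of order $N$, as for the set-indexed sums and
kernel estimators of \cite{Giraudo}. If $K_{4,1/2}<\infty$, then \eqref{eq:BE}
gives the rate $N^{-1/2}$ in every dimension. The exponents in \cite{Giraudo},
where the sum is normalized by the limiting variance, stay strictly below $1/2$.
For $d=1$ and ordinary partial sums, Jirak \cite{Jirak26} obtains $N^{-1/2}$
with the same weight $\abs j^{1/2}$ and only three moments, and shows that this
weight is sharp for that rate. For $2<p<4$ our theorem only covers the critical
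value $\alpha=1/q$. It does not recover the faster rates which
\cite{Giraudo,Jirak26} obtain in this range under stronger dependence
conditions.

For smaller variances, the closest result known to us is Lemma~4.2 of
\cite{LWZ}. For $d=1$ and $3\leq p\leq4$, it bounds the Kolmogorov distance for
a partial sum by
\[
C_pN^{2/p}\sigma^{-2}\Bigl(\sum_j(1+\abs j)\delta_{j,p}\Bigr)^2 .
\]
The case $p=4$, $\alpha=1/2$ of \eqref{eq:BE} gives this bound with
$(1+\abs j)^{1/2}$ in place of $1+\abs j$. A bound of this form is void when
$\sigma^2=O(N^{1/2})$, which is the order of the boundary in the plane.
Similarly, a third moment Lyapunov ratio $N/\sigma^3$ is void when
$\sigma^2=O(N^{2/3})$. Large values of $p$ in Theorem~\ref{thm:BE} reach every
power of $N$, and $p=\infty$ allows arbitrarily slow growth.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:BE}}

We need four classical tools.
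\begin{enumerate}[label=(T.\arabic*)]
\item\label{T1} \cite[Lemma~2.3]{CGS} For $t\in\R$, the equation
$f'(x)-xf(x)=\one_{x\leq t}-\Phi(t)$ has a bounded absolutely continuous solution
such that $\abs{f'}\leq1$, $\abs{xf(x)}\leq1$ and $xf(x)$ is nondecreasing. The
value $f'(t)$ is defined by the equation.
\item\label{T2} \cite{Burkholder} For real martingale differences $\zeta_l$ and
$2\leq r<\infty$, we have
$\norm{\sum_l\zeta_l}_r\leq C_r\norm{(\sum_l\zeta_l^2)^{1/2}}_r$.
\item\label{T3} \cite[Section~2]{Pinelis} For martingale differences $\zeta_l$
with values in $\ell^r$, where $2\leq r<\infty$, we have
$\E\norm{\sum_l\zeta_l}_{\ell^r}^2\leq C_r\sum_l\E\norm{\zeta_l}_{\ell^r}^2$.
\item\label{T4} (Hoeffding decomposition.) A square integrable function $V$ of
finitely many independent variables $(\eps_k)_{k\in\Gamma}$ is an orthogonal sum
$\sum_{A\subset\Gamma}V_A$. Here $V_A$ depends only on $(\eps_k)_{k\in A}$, and
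its integral in $\eps_k$ vanishes for each $k\in A$.
\end{enumerate}

\subsubsection*{Reduction and notation}
If centered variables $S_m$ converge to $S$ in $\mathbb L^2$, then
$\Delta(S)\leq\liminf\Delta(S_m)$. Truncating $b$ does not increase its norms.
Conditioning the $X_i$ on $(\eps_k)_{k\in\Gamma}$ does not increase the
$\mathbb L^p$-norm of the effect of resampling an innovation. We may therefore
assume that $b$ has finite support and that all $X_i$ are functions of
$\eps=(\eps_k)_{k\in\Gamma}$, where $\Gamma\subset\Z^d$ is finite. By scaling,
we take $\sigma=1$. The indices $k,l,m$ range over $\Gamma$.

For an array $\xi=(\xi_k)_{k\in\Gamma}$ of random variables, let
$[\xi]_r:=(\sum_k\E\abs{\xi_k}^r)^{1/r}$ and
$[\xi]_\infty:=\max_k\norm{\xi_k}_\infty$. The pathwise norm
$\norm\xi_{\ell^r}$ is a random variable.

Let $\eps'$ be a copy of $\eps$ and let $\theta=(\theta_k)_{k\in\Gamma}$ be
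i.i.d.\ uniform on $[0,1]$, with $\eps,\eps',\theta$ independent. Write
$k\prec l$ if $\theta_k<\theta_l$, and $J_k:=\{l:l\succ k\}$. Given a random
variable $Y$, let $Y^{(k)}$ be obtained by exchanging $\eps_k$ and $\eps'_k$, and
put $\partial_kY:=Y-Y^{(k)}$. We denote integration in $(\eps_l)_{l\in J}$ by
$\sE_J$ and integration in $\eps'$ by $\E'$. Braces around singletons are
omitted. For a square integrable function $U$ of $\eps$, define
\[
\nabla_kU:=U-\sE_kU,\quad P_kU:=\nabla_k\sE_{J_k}U,\quad
D_kU:=\partial_k\sE_{J_k}U,\quad U_{\succ k}:=U-\sE_{J_k}U .
\]
Martingale statements are understood conditionally on $\theta$, in the order
$\prec$, with respect to the $\sigma$-algebras $\G_k$ generated by
$(\eps_l,\eps'_l)_{l\preceq k}$. The following properties hold.
\begin{enumerate}[label=(P.\arabic*)]
\item\label{P1} The exchange preserves the law. Hence
$\E[Y_1\partial_kY_2]=\E[Y_2\partial_kY_1]$, and $\E Y=0$ if $Y^{(k)}=-Y$. Both
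$\partial_kU$ and $D_kU$ change sign under the exchange at $k$.
\item\label{P2} The arrays $PU$ and $DU$ are martingale differences, with
$\sum_kP_kU=U-\E U$ and $\sum_{l\succ k}P_lU=U_{\succ k}$. Given the past,
$D_kU$ is the difference of two independent copies of $P_kU$. Thus
$[DU]_2^2=2[PU]_2^2=2\Var U$. Moreover,
\[
\nabla_kU=\E'\partial_kU,\qquad D_kU=\E[\partial_kU\mid\G_k],\qquad
P_kU=\E'D_kU,
\]
so these three variables have $\mathbb L^r$-norm at most $\norm{\partial_kU}_r$.
\item\label{P3} If $\abs Z\leq1$ and $\zeta$ is $PZ$ or $DZ$, then
$\E\norm\zeta_{\ell^2}^r\leq C_r$ for $2\leq r<\infty$. Indeed,
$\abs{\zeta_k}\leq2$ and $\E[\sum_{l\succeq k}\zeta_l^2\mid\G_k]\leq6$. Ordering
the indices and conditioning successively gives
$\E(\sum_l\zeta_l^2)^\nu\leq\nu!\,6^\nu$ for all integers $\nu\geq1$.
\item\label{P4} Let $I_s$ be an independent random subset of $\Gamma$ which
contains each site independently with probability $s$. Conditioning on
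$\theta_k=1-s$ shows that, for every function $F$ of a set,
\[
\E F(J_k)=\int_0^1\E F(I_s\setminus k)\,ds
=\int_0^1\E\bigl[\one_{k\in I_s}F(I_s\setminus k)\bigr]\frac{ds}s .
\]
\end{enumerate}

\subsubsection*{Step 1: Stein's method}
For an array $a$ and a function $V$ of $\eps$, put
\[
\Psi(a,V):=\sum_k\E[a_k\,\partial_kS\;V_{\succ k}].
\]
From now on, $Z$ is a function of $\eps$ with $\abs Z\leq1$.

\begin{Lemma}\label{lem:stein}
We have
\[
\Delta(S)\leq3\sup_Z\Bigl(\abs{\Psi(DS,Z)}+\abs{\Psi(\abs{DS},Z)}
+\abs{\Psi(DZ,S)}+\sum_k\E\abs{\partial_kS\,D_kS\,P_kZ}\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $f$ be as in \ref{T1} and let $h(x):=xf(x)-\one_{x\leq t}$. The function $h$
is nondecreasing, $\abs h\leq2$, and $\abs{f'(x)-f'(y)}\leq\abs{h(x)-h(y)}$.
Consequently,
\begin{equation}\label{eq:taylor}
\abs{f(x)-f(y)-(x-y)f'(x)}\leq(x-y)(h(x)-h(y)).
\end{equation}
By \ref{P2} and \ref{P1},
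\[
\E[Sf(S)]=\sum_k\E[D_kS\,f(S)]=\frac12\sum_k\E[D_kS\;\partial_k(f(S))].
\]
The variable $Q:=\sum_kD_kS\,\partial_kS$ has mean $[DS]_2^2=2$. We apply
\eqref{eq:taylor} with $x=S$ and $y=S^{(k)}$, and then \ref{P1}, to get
\begin{equation}\label{eq:stein}
\abs{\mathbb P\{S\leq t\}-\Phi(t)}\leq\frac12\abs{\Cov(f'(S),Q)}
+\sum_k\E\bigl[\abs{D_kS}\,\partial_kS\;h(S)\bigr].
\end{equation}

In the last sum, take $Z=h(S)/2$ and write $Z=\sE_{J_k\cup k}Z+P_kZ+Z_{\succ k}$.
The first term is invariant under the exchange at $k$, so it contributes zero by
\ref{P1}. The sum is therefore at most
$2\abs{\Psi(\abs{DS},Z)}+2\sum_k\E\abs{\partial_kS\,D_kS\,P_kZ}$.

Now take $Z=f'(S)$. We have $\Cov(Z,Q)=\sum_{k,l}\E[P_lZ\,D_kS\,\partial_kS]$.
The part $l\succ k$ is $\Psi(DS,Z)$. The part $l=k$ is bounded in absolute value
by $\sum_k\E\abs{\partial_kS\,D_kS\,P_kZ}$. By \ref{P2}, the part $l\prec k$
equals
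\[
\sum_l\E\Bigl[P_lZ\sum_{k\succ l}(D_kS)^2\Bigr]
=2\sum_l\E\bigl[P_lZ\,(S_{\succ l})^2\bigr]
=2\sum_l\E\bigl[D_lZ\,(S_{\succ l})^2\bigr].
\]
By \ref{P1}, $\E[D_lZ\,S_{\succ l}(S_{\succ l})^{(l)}]=0$. Hence one factor
$S_{\succ l}$ can be replaced by $\partial_l(S_{\succ l})=\partial_lS-D_lS$. The
term $D_lS$ contributes zero because $\E[S_{\succ l}\mid\G_l]=0$. The part
$l\prec k$ is thus $2\Psi(DZ,S)$, and the lemma follows from \eqref{eq:stein}.
\end{proof}

\subsubsection*{Step 2: integration by parts and averaging}
Fix an enumeration $(j_n)$ of $\Z^d$ and set
$x^n_k:=b_{k+j_n}\partial_kX_{k+j_n}$. Then
\begin{equation}\label{eq:xn}
\partial_kS=\sum_nx_k^n,\qquad [x^n]_p\leq\delta_{j_n,p}\norm b_{\ell^p}.
\end{equation}
For a fixed $n$, let $B(k):=\{k+j_n-j_{n'}:n'<n\}\cap\Gamma$. This set does not
contain $k$, and
\begin{equation}\label{eq:overlap}
\abs{B(k)}\leq n,\qquad\abs{\{k:l\in B(k)\}}\leq n\qquad\text{for all }k,l.
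\end{equation}
For functions $U,V$ of $\eps$, define
\[
M_k(V):=\sum_{l\in B(k),\,l\succ k}P_lV,\qquad
N_l(U):=\sum_{k\in B(l),\,k\prec l}D_kU .
\]
For $l\in J\subset\Gamma$, define
\begin{equation}\label{eq:Pi}
\Pi_l^JV:=\sum_{A\ni l}\frac{V_A}{\abs{A\cap J}}
=\int_0^1\prod_{m\in J\setminus l}\bigl(\rho\,\mathrm{Id}+(1-\rho)\sE_m\bigr)
\nabla_lV\,d\rho .
\end{equation}
The two expressions agree on each component $V_A$. For $l\in I\subset\Gamma$, let
\[
G_l^I(U):=\Bigl(\sum_{k\in B(l)\cap I}\E'(\partial_k\sE_{I\setminus k}U)^2\Bigr)^{1/2},
\qquad
H_l^I(V):=\Bigl(\sum_{k\in I\setminus l}\E'(\partial_k\Pi_l^{I\setminus k}V)^2\Bigr)^{1/2},
\]
and let both be zero if $l\notin I$. Finally, for an array $x$ of functions of
$(\eps,\eps')$, put $\bar x_l:=\E'\abs{x_l}$ and
\begin{align*}
T_1&:=\sum_k\E\abs{x_k\,D_kU\,M_k(V)},&
T_2&:=\sum_l\E\abs{\bar x_l\,P_lV\,N_l(U)},\\
T_3&:=\int_0^1\sum_l\E\bigl[\bar x_l\,H_l^{I_s}(V)\,G_l^{I_s}(U)\bigr]\frac{ds}s,&
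T_4&:=\sum_k\E\abs{x_k\,D_kS\,P_kZ}.
\end{align*}
Let $R_n(x)$ be the supremum of $T_1+T_2+T_3+T_4$ over $Z$ and over the two
choices $(U,V)=(S,Z)$ and $(U,V)=(Z,S)$. The map $R_n$ is subadditive.

\begin{Lemma}\label{lem:parts}
We have $\Delta(S)\leq21\sum_nR_n(x^n)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:xn}, the last sum in Lemma~\ref{lem:stein} is at most
$\sum_nR_n(x^n)$. It suffices to show that $\abs{\Psi(a,V)}\leq2\sum_nR_n(x^n)$
when $a$ is $DU$ or $\abs{DU}$. We have
\[
\Psi(a,V)=\sum_i\sum_{k\neq l}\E[\one_{k\prec l}\,a_k\,b_i\partial_kX_i\;P_lV].
\]
Group the triples $(i,k,l)$ according to the larger of the ranks of $i-k$ and
$i-l$ in the enumeration. Call this rank $n$. The triples with $i-k=j_n$ are
those with $i=k+j_n$ and $l\in B(k)$. They contribute
$\sum_k\E[x_k^na_kM_k(V)]$, whose absolute value is at most $T_1$ with $x=x^n$.

The remaining triples have $i=l+j_n$ and $k\in B(l)$. When $k\prec l$, the
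variable $a_k$ does not depend on $\eps_l$, and $\sE_lP_lV=0$. So $b_iX_i$ can be
replaced by $y_l:=b_i\nabla_lX_i=\E'x_l^n$, which satisfies
$\abs{y_l}\leq\bar x_l$. By \ref{P1} and the identity
$\partial_k(a_kP_lV)=(\partial_ka_k)P_lV+a_k^{(k)}\partial_kP_lV$,
\begin{equation}\label{eq:ibp}
\E[\one_{k\prec l}\,a_k\,\partial_ky_l\,P_lV]
=\E[\one_{k\prec l}\,y_l\,(\partial_ka_k)\,P_lV]
+\E[\one_{k\prec l}\,y_l\,a_k^{(k)}\,\partial_kP_lV].
\end{equation}
We have $\partial_ka_k=2D_kU$ if $a=DU$, and $\partial_ka_k=0$ if $a=\abs{DU}$.
Summed over $l$ and $k\in B(l)$, the first terms on the right give at most
$2T_2$ in absolute value.

In the second term, $y_l$ does not depend on $\theta$, while $\one_{k\prec l}$ and
$a_k^{(k)}$ depend on $\theta$ only through the set $J_k$. Given $J_k$, the order
on $J_k$ is uniform. Now $P_lV$ is the sum of the $V_A$ over the sets $A$ whose
last element is $l$. If $l\in A\cap J_k$, then $l$ is the last element of $A$
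with conditional probability $1/\abs{A\cap J_k}$. We may thus replace $P_lV$ by
$\Pi_l^{J_k}V$, and only then take absolute values. Since
$\abs{a_k^{(k)}}=\abs{\partial_k\sE_{J_k}U}$, property \ref{P4} bounds the second
term by
\[
\int_0^1\E\Bigl[\one_{k,l\in I_s}\,\bar x_l\,\abs{\partial_k\sE_{I_s\setminus k}U}\,
\abs{\partial_k\Pi_l^{I_s\setminus k}V}\Bigr]\frac{ds}s .
\]
By the Cauchy--Schwarz inequality in $(k,\eps')$, the sum of these bounds is at
most $T_3$.
\end{proof}

\subsubsection*{Step 3: the factors in $T_3$}
Define nonnegative functions $G_l(U)$ and $H_l(V)$ of $\eps$ by
\[
G_l(U)^2:=\int_0^1\E\bigl[G_l^{I_s}(U)^2\mid\eps\bigr]\frac{ds}{s^2},\qquad
H_l(V)^2:=\int_0^1\E\bigl[H_l^{I_s}(V)^2\mid\eps\bigr]\,ds .
\]
The Cauchy--Schwarz inequality in $(s,I_s)$ gives
\begin{equation}\label{eq:T3}
T_3\leq\sum_l\E[\bar x_l\,H_l(V)\,G_l(U)].
\end{equation}

\begin{Lemma}\label{lem:GH}
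Let $I\subset\Gamma$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{G_l(U)}_r\leq\norm{(\sum_{k\in B(l)}(D_kU)^2)^{1/2}}_r$ for
$2\leq r<\infty$.
\item $[H^I(V)]_2\leq2\norm V_2$, and the same holds for $H(V)$.
\item $\norm{H_l^I(V)}_r\leq\pi\norm{\partial_lV}_r$ for $2\leq r\leq\infty$, and
the same holds for $H_l(V)$.
\item If $\abs V\leq1$ and $m\in I$, then
$\sE_{I\setminus m}\norm{H^I(V)}_{\ell^2}^2\leq C$ almost surely.
\end{enumerate}
\end{Lemma}

\begin{proof}
The statements about $H$ follow from those about $H^I$ by Minkowski's inequality
applied to the squares.

(i) The event $\{k,l\in I_s\}$ has probability $s^2$. Conditionally on it,
$I_s\setminus k$ has the unconditional law of $(I_s\setminus k)\cup l$. Also
$\partial_k\sE_{J\cup l}U=\sE_l\partial_k\sE_JU$. By \ref{P4} and Jensen's
inequality,
\[
G_l(U)^2=\sum_{k\in B(l)}\E\bigl[(\sE_lD_kU)^2\mid\eps\bigr]
\leq\sE_l\,\E\Bigl[\sum_{k\in B(l)}(D_kU)^2\Bigm|\eps\Bigr].
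\]
Conditional expectations are contractions of $\mathbb L^{r/2}$, which proves (i).

(ii) For distinct $k,l\in I$, \ref{T4} gives
\[
\E(\partial_k\Pi_l^{I\setminus k}V)^2
=2\sum_{A\ni k,l}\frac{\norm{V_A}_2^2}{(\abs{A\cap I}-1)^2}.
\]
A set $A$ with $\abs{A\cap I}=c\geq2$ is counted by $c(c-1)$ pairs $(k,l)$, and
$2c/(c-1)\leq4$.

(iii) This is a form of the reverse Poincar\'e inequality for the noise
operator. Let $g:=\nabla_lV$ and $0<\rho<1$. For each $m\in I\setminus l$, toss an
independent coin: keep $\eps_m$ with probability $\rho$, and otherwise replace it
by $\eps_m'$. The result $\tilde\eps$ has the law of $\eps$. Put
\[
g_{k,\rho}:=\prod_{m\in I\setminus\{k,l\}}(\rho\,\mathrm{Id}+(1-\rho)\sE_m)\,g .
\]
For fixed $\eps$, $g(\tilde\eps)$ is a function of the independent pairs formed
by the coin at $m$ and $\eps_m'$. Its conditional expectation given the pair at
$k$ is $g_{k,\rho}$ if $\eps_k$ is kept, and $g_{k,\rho}^{(k)}$ otherwise. The
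variance of this conditional expectation is at least
$\rho(1-\rho)\E'(\partial_kg_{k,\rho})^2$. Bessel's inequality yields
\[
\sum_{k\in I\setminus l}\E'(\partial_kg_{k,\rho})^2
\leq\frac{\E[g(\tilde\eps)^2\mid\eps]}{\rho(1-\rho)} .
\]
By \eqref{eq:Pi}, $\Pi_l^{I\setminus k}V=\int_0^1g_{k,\rho}\,d\rho$. The
inequalities of Minkowski and Jensen now give
\[
\norm{H_l^I(V)}_r\leq\norm g_r\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho)}}
\leq\pi\norm{\partial_lV}_r .
\]

(iv) Let $I':=I\setminus m$. We have to bound the sum of
$\sE_{I'}\E'(\partial_k\Pi_l^{I\setminus k}V)^2$ over distinct $k,l\in I$. The
terms with $l=m$ contribute at most $4\pi^2$ by (iii). For the other terms,
freeze $\eps_m'$ and the innovations outside $I'$, and use \ref{T4} in the
variables of $I'$ only.

For $k=m$, we have $\partial_m\Pi_l^{I'}V=\Pi_l^{I'}\partial_mV$. A component of
$\partial_mV$ indexed by $c$ sites is counted by $c$ values of $l$, each with
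weight $c^{-2}$. These terms thus contribute at most
$\norm{\partial_mV}_\infty^2\leq4$.

For $k,l\in I'$, let $V^0_A$ and $V^1_A$, $A\subset I'$, be the components of
$V^0:=\sE_mV$ and $V^1:=\nabla_mV$. By \eqref{eq:Pi},
\[
\partial_k\Pi_l^{I\setminus k}V=\partial_k\sum_{A\subset I',\,A\ni k,l}
\Bigl(\frac{V_A^0}{\abs A-1}+\frac{V_A^1}{\abs A}\Bigr).
\]
Counting pairs as in (ii), we see that these terms contribute at most
$8\,\sE_{I'}[(V^0)^2+(V^1)^2]\leq40$.
\end{proof}

\subsubsection*{Step 4: two bounds for $R_n$}

\begin{Lemma}\label{lem:R}
For every array $x$ of functions of $(\eps,\eps')$,
\begin{align}
R_n(x)&\leq C_p\,n^{1/q}\,[x]_p&&\text{if }2<p\leq\infty,\label{eq:RA}\\
R_n(x)&\leq C_p\,n^{1/2}\,[x]_p\,[\partial S]_p^{q/p}&&\text{if }4\leq p<\infty.
\label{eq:RB}
\end{align}
\end{Lemma}

\begin{proof}
Each of $T_1$, $T_2$ and the right side of \eqref{eq:T3} is a sum of expectations
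of products of three factors. The first is $x$ or $\bar x$, and
$[\bar x]_p\leq[x]_p$. The second is a \emph{site factor}
$\gamma\in\{DU,PV,H(V)\}$. The third is a \emph{block factor}
$\beta\in\{M(V),N(U),G(U)\}$. One of $\gamma,\beta$ is built from $S$ and the
other from $Z$.

By \ref{P2} and Lemma~\ref{lem:GH}, a site factor built from $Y\in\{S,Z\}$
satisfies
\begin{equation}\label{eq:site}
[\gamma]_2\leq2,\qquad[\gamma]_p\leq\pi[\partial Y]_p .
\end{equation}
By \ref{T2} and Lemma~\ref{lem:GH}~(i), a block factor built from $Y$ satisfies
$[\beta]_r^r\leq C_r\sum_k\E(\sum_{l\in B(k)}\zeta_l^2)^{r/2}$ for
$2\leq r<\infty$, where $\zeta$ is $PY$ or $DY$. The power
$(\sum_{l\in B(k)}\zeta_l^2)^{r/2}$ is bounded both by
$n^{r/2-1}\sum_{l\in B(k)}\abs{\zeta_l}^r$ and by
$\norm\zeta_{\ell^2}^{r-2}\sum_{l\in B(k)}\zeta_l^2$. With \eqref{eq:overlap}, this
gives
\begin{equation}\label{eq:block}
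[\beta]_r\leq C_rn^{1/2}[\zeta]_r,\qquad
[\beta]_r\leq C_rn^{1/r}\bigl(\E\norm\zeta_{\ell^2}^r\bigr)^{1/r}.
\end{equation}

\emph{Proof of \eqref{eq:RB}, and of \eqref{eq:RA} for $p=\infty$.}
Apply H\"older's inequality with exponent $p$ for the first factor, $q$ for the
factor built from $S$, and $2$ for the factor built from $Z$. Do the same in
$T_4$. If $p=\infty$, then $q=2$, and \eqref{eq:site} and \eqref{eq:block} give
\eqref{eq:RA}. If $4\leq p<\infty$, then $\lambda:=q/p\leq1$ and
$1/q=(1-\lambda)/2+\lambda/p$. Hence each $\xi\in\{PS,DS,H(S)\}$ satisfies
\[
[\xi]_q\leq[\xi]_2^{1-\lambda}[\xi]_p^\lambda\leq C[\partial S]_p^\lambda .
\]
Together with the first bound in \eqref{eq:block}, this proves \eqref{eq:RB}.

\emph{Proof of \eqref{eq:RA} for $p<\infty$.}
By \ref{P3}, $T_4\leq[x]_p[DS]_2[PZ]_q\leq C_p[x]_p$. If the block factor is built
from $Z$, then \ref{P3} and the second bound in \eqref{eq:block} give
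$[x]_p[\gamma]_2[\beta]_q\leq C_pn^{1/q}[x]_p$, as required.

Suppose that the block factor is built from $S$, and consider $T_1$ or $T_2$. Then
$\gamma$ is $DZ$ or $PZ$. Moreover $\beta=\sum_l\zeta_lv_l$, where $\zeta$ is $PS$
or $DS$, and each $v_l\in\{0,1\}^\Gamma$ depends only on $\theta$ and has at most
$n$ nonzero entries. By \ref{T3}, $\E\norm\beta_{\ell^q}^2\leq C_pn^{2/q}$. We use
H\"older's inequality first in the index, with exponents $(p,2,q)$, and then on
the probability space, with exponents $(p,q,2)$:
\[
\E\sum_k\abs{x_k\gamma_k\beta_k}
\leq\E\bigl[\norm x_{\ell^p}\norm\gamma_{\ell^2}\norm\beta_{\ell^q}\bigr]
\leq[x]_p\bigl(\E\norm\gamma_{\ell^2}^q\bigr)^{1/q}
\bigl(\E\norm\beta_{\ell^q}^2\bigr)^{1/2}.
\]
By \ref{P3}, this is at most $C_pn^{1/q}[x]_p$. The same holds with $\bar x$ in
place of $x$.

It remains to bound $T_3$ for $(U,V)=(S,Z)$. Put
$e_m^I:=\E'(\partial_m\sE_{I\setminus m}S)^2$ and
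$v(s):=s^{-1}\E\sum_{m\in I_s}e_m^{I_s}$. By \ref{P4},
$\int_0^1v(s)\,ds=[DS]_2^2=2$. By \eqref{eq:overlap},
\[
\norm{G^I(S)}_{\ell^q}^2\leq n^{2/q}\sum_{m\in I}e_m^I .
\]
The variable $e_m^I$ does not depend on the innovations in $I\setminus m$.
Lemma~\ref{lem:GH}~(iv) therefore gives
\[
\E\bigl[\norm{G^{I_s}(S)}_{\ell^q}^2\norm{H^{I_s}(Z)}_{\ell^2}^2\bigr]
\leq Cn^{2/q}s\,v(s).
\]
Since $I_s$ is independent of $\bar x$, we also have
$(\E\norm{\bar x\one_{I_s}}_{\ell^p}^2)^{1/2}\leq s^{1/p}[x]_p$. Only the indices
$l\in I_s$ contribute to $T_3$. H\"older's inequality in $l$, followed by the
Cauchy--Schwarz inequality on the probability space and then in $s$, yields
\[
T_3\leq Cn^{1/q}[x]_p\int_0^1s^{1/p-1/2}v(s)^{1/2}\,ds
\leq C\sqrt p\;n^{1/q}[x]_p .\qedhere
\]
\end{proof}

\subsubsection*{Conclusion}
Let $L:=\norm b_{\ell^p}\sum_nn^\alpha\delta_{j_n,p}$. In case (a),
Lemma~\ref{lem:parts}, \eqref{eq:RA} and \eqref{eq:xn} give $\Delta(S)\leq C_pL$.
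For $p=\infty$, case (b) is the same as case (a).

Let $4\leq p<\infty$ and write $\alpha=1/q+\tau/p$ with $\tau\in[0,1]$. By
\eqref{eq:xn}, $[\partial S]_p\leq L$. The geometric mean of \eqref{eq:RA} and
\eqref{eq:RB}, with weights $1-\tau$ and $\tau$, gives
$R_n(x^n)\leq C_pn^\alpha[x^n]_pL^{\tau q/p}$. Summing over $n$, we obtain
$\Delta(S)\leq C_pL^{1+\tau q/p}=C_pL^{q\alpha}$. Taking the infimum over the
enumerations proves Theorem~\ref{thm:BE}.\qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

For $p=\infty$, apply Theorem~\ref{thm:BE}. Let $p<\infty$. By \eqref{eq:K} and
\eqref{eq:cond}, there is an enumeration with
$\sum_nn^{1/q}\delta_{j_n,p}<\infty$. Put $\xi_n:=X_{j_n}-X_{j_n}^*$. We claim that
for all thresholds $t_n\geq0$,
\begin{equation}\label{eq:trunc}
\Delta(S)\leq\frac{C_p}\sigma\sum_n\Bigl(n^{1/2}t_n\norm b_{\ell^\infty}
+n^{1/q}\norm b_{\ell^p}\norm{\xi_n\one_{\abs{\xi_n}>t_n}}_p\Bigr).
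\end{equation}
By stationarity, $\partial_kX_{k+j_n}$ has the law of $\xi_n$. Split it according
to whether its absolute value exceeds $t_n$. The conditioning used to reduce to a
finite $\Gamma$ increases neither the $\mathbb L^\infty$-norm of the small part
nor the $\mathbb L^p$-norm of the large part. In Lemma~\ref{lem:parts}, use the
subadditivity of $R_n$, and apply \eqref{eq:RA} with exponent $\infty$ to the
small part and with exponent $p$ to the large part. Passing to the limit in the
reduction gives \eqref{eq:trunc}.

Take $t_n=t$ for $n\leq n_0$ and $t_n=0$ for $n>n_0$. With
$\kappa:=\sup_N\norm{b_N}_{\ell^p}/\sigma_N$, we get
\[
\limsup_N\Delta(S_N)\leq C_p\kappa\Bigl(\sum_{n\leq n_0}n^{1/q}
\norm{\xi_n\one_{\abs{\xi_n}>t}}_p+\sum_{n>n_0}n^{1/q}\delta_{j_n,p}\Bigr).
\]
Let $t\to\infty$ and then $n_0\to\infty$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Item (i) and the upper bound in (ii) are the case $b=\one_\Lambda$ of
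Theorems~\ref{thm:CLT} and~\ref{thm:BE}. For the lower bound, the distribution
function of $S_\Lambda/\sigma_\Lambda$ is constant on an interval of length
$1/\sigma_\Lambda$ contained in $[-1,1]$. On this interval $\Phi$ increases by at
least $\Phi'(1)/\sigma_\Lambda$, and $\Phi'(1)/2>1/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

For (i) and (ii) we add up coboundaries living on different scales, a device
also used in \cite[Section~3]{Jirak26} for lower bounds on rates. The example for
(iii) is a one-scale version of the quadratic example given there.

Let $Q_m:=\{0,\dots,m-1\}^d$ and $W_i^m:=m^{-d/2}\sum_{u\in i+Q_m}\eps_u$. For
centered innovations of variance one and $i\in Q_m$, we have
$\rho_i:=\E[W_i^mW_0^m]=\prod_{r=1}^d(1-i_r/m)$. Hence
\begin{equation}\label{eq:rho}
m^{-d}\sum_{i\in Q_m}\rho_i\geq2^{-d},\qquad
m^{-d}\sum_{i\in Q_m}\rho_i^2\geq4^{-d}.
\end{equation}

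\subsubsection*{Proof of \textup{(i)} and \textup{(ii)}}
Take Rademacher innovations. For $\eta\in\{0,1\}^d$, let
$s_\eta:=(-1)^{\eta_1+\dots+\eta_d}$. Define
\[
Y_i^m:=m^{-d}\sum_\eta s_\eta\,(W^m_{i+m\eta})_+,\qquad
\xi_v^m:=m^{-d}\sum_{i\in v+Q_m}(W_i^m)_+ .
\]
The field $Y^m$ is centered and bounded by $2^dm^{-d/2}$. Its coefficient
$\delta_{j,\infty}$ is at most $2m^{-3d/2}$ if $-j\in Q_{2m}$, and is zero
otherwise. Telescoping in each coordinate gives, for every integer $L\geq1$,
\begin{equation}\label{eq:tele}
\sum_{i\in Q_L}Y_i^m=\sum_\eta s_\eta\,\xi_{L\eta}^m .
\end{equation}
In particular, this sum has $\mathbb L^2$-norm at most $2^d$. For $L=2m$, the
variables $\xi^m_{L\eta}$ are i.i.d. By symmetry,
$\E[(W_i^m)_+W_0^m]=\rho_i/2$. So \eqref{eq:rho} gives
$\Cov(\xi_0^m,W_0^m)\geq2^{-d-1}$, and $4^{-d-1}\leq\Var\xi_0^m\leq1$.

Let $c_r:=r!$ in case (i) and $c_r:=r^{-2}$ in case (ii). Choose increasing
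integers $m_r$ such that, with $h_r:=c_rm_r^{d/p}$, we have for $r\geq2$
\begin{equation}\label{eq:growth}
h_r\geq rh_{r-1},\qquad h_rm_r^{-d/2}=c_rm_r^{-d/q}\leq2^{-r}m_{r-1}^{-d}.
\end{equation}
Both conditions hold once $m_r$ is large enough in terms of $m_{r-1}$. In case
(i), we also require $c_rm_r^{-d/q}\max_{t\leq2m_r}w(t)\leq2^{-r}$. In case (ii),
we require $\omega((2m_r)^d)\leq r^{-3}$ and put $w(t):=(1+t)^{d/q}$. The field
$X:=\sum_rh_rY^{m_r}$ is bounded, centered and Bernoulli. In both cases,
\[
\sum_jw(\norm j_\infty)\delta_{j,\infty}
\leq2^{d+1}\sum_rc_rm_r^{-d/q}\max_{t\leq2m_r}w(t)<\infty .
\]

Let $\Lambda_r:=Q_{2m_r}$. By \eqref{eq:tele} and \eqref{eq:growth}, the scales
$r'<r$ contribute $o(h_r)$ to $S_{\Lambda_r}$ in $\mathbb L^2$, and the scales
$r'>r$ contribute at most $4^d$. Since $h_r\to\infty$,
\[
\Bigl\|h_r^{-1}S_{\Lambda_r}-\sum_\eta s_\eta\,\xi^{m_r}_{2m_r\eta}\Bigr\|_2\to0 .
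\]
Thus $\sigma_{\Lambda_r}$ is of the same order as $h_r$, that is, as
$c_r\abs{\Lambda_r}^{1/p}$. After discarding finitely many cubes, this gives the
assertions about the variances.

Suppose that $\Delta(S_{\Lambda_r})\to0$ along a subsequence. Along a further
subsequence, $\sigma_{\Lambda_r}/h_r$ has a positive limit and $\xi_0^{m_r}$
converges in law to a variable $\xi\geq0$. A signed sum of $2^d$ independent
copies of $\xi$ is then normal with positive variance. By Cram\'er's
decomposition theorem, $\xi$ is normal with positive variance. This contradicts
$\xi\geq0$.

\subsubsection*{Proof of \textup{(iii)}}
For $p=\infty$, apply the lower bound of Corollary~\ref{cor:sets} to an i.i.d.\
Rademacher field. For $p<\infty$, take standard normal innovations and
\[
\tau:=m^{-d\alpha},\qquad X_i:=\eps_i+\tau m^{-d/2}\bigl((W_i^m)^2-1\bigr),\qquad
b:=\one_{Q_m}.
\]
Then $\delta_{j,p}\leq C_p(\one_{j=0}+\tau m^{-d}\one_{-j\in Q_m})$, so
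$K_{p,\alpha}\leq C_p$. We have $m^{-d/2}S=W+\tau\chi$, where $W:=W_0^m$ and
$\chi:=m^{-d}\sum_{i\in Q_m}((W_i^m)^2-1)$. These two variables are uncorrelated
and $\E\chi^2\leq2$. Hence $\sigma\geq m^{d/2}$ and
$K_{p,\alpha}\norm b_{\ell^p}/\sigma\leq C_pm^{-d/q}$.

Since $\E[(W_i^m)^2-1\mid W]=\rho_i^2(W^2-1)$, Taylor's formula gives
\[
\E\,\Phi(W+\tau\chi)-\frac12
=\tau\,\E\bigl[(W^2-1)\Phi'(W)\bigr]\,m^{-d}\sum_{i\in Q_m}\rho_i^2+O(\tau^2),
\]
and $\E[(W^2-1)\Phi'(W)]=-1/(4\sqrt\pi)$. The function $\Phi$ has total variation
one and has mean $1/2$ under every centered normal law. The left side is
therefore at most $\Delta(S)$ in absolute value. By \eqref{eq:rho}, there is
$c>0$ such that $\Delta(S)\geq c\tau=c\,(m^{-d/q})^{q\alpha}$ for all large $m$.
Letting $m\to\infty$ proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:balls}}

For $p=2d/(d-1)$, we have $d(1/2-1/p)=1/2$ and
$\abs{\Lambda_R}^{1/p}=O(R^{(d-1)/2})$. So (ii) and (iii) follow from (i) and
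Corollary~\ref{cor:sets}.

We prove (i). The covariances are summable, so the field has a continuous
spectral density $g$ with respect to the normalized Haar measure of the torus,
and $g$ is not identically zero. Choose a nonzero complex sequence
$\psi\in\ell^1(\Z^d)$ with $\abs{\hat\psi}^2\leq g$; one can take for $\hat\psi$ a
small smooth bump. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sigma_{\Lambda_R}^2\geq\sum_{z\in\Z^d}\abs{F_R(z)}^2,\qquad
F_R(z):=\sum_{u:\,\abs{z-u}\leq R}\psi(u).
\end{equation}

Fix a unit vector $\nu$ with rationally independent coordinates. The numbers
$\langle u,\nu\rangle$, $u\in\Z^d$, are distinct, and they are dense in $\R$
because $d\geq2$. The function $h(s):=\sum_{u:\langle u,\nu\rangle>s}\psi(u)$ has
one-sided limits and a nonzero jump, so it does not vanish on some interval. Pick
$s_0$ with $h(s_0)\neq0$ which is not of the form $\langle u,\nu\rangle$. Then
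choose successively:
\begin{itemize}
\item a finite set $A\subset\Z^d$ with
$\sum_{u\notin A}\abs{\psi(u)}\leq\abs{h(s_0)}/2$;
\item a number $\eta>0$ with $\abs{\langle u,\nu\rangle-s_0}>2\eta$ for all
$u\in A$;
\item a finite set $A'\subset\Z^d$ such that, for each $t\in[-\sqrt d,\sqrt d]$,
some $v\in A'$ satisfies $\abs{t+\langle v,\nu\rangle-s_0}\leq\eta$.
\end{itemize}
Let $\Sigma_R$ be the set of $x\in\Z^d$ with $\bigl|\abs x-R\bigr|\leq\sqrt d$ and
$\bigl|x/\abs x-\nu\bigr|\leq\tau$. If $\tau>0$ is small and fixed, then for all
large $R$,
\[
\bigl|\abs{x+v-u}-\abs x-\langle v-u,\nu\rangle\bigr|\leq\eta
\qquad(x\in\Sigma_R,\ v\in A',\ u\in A).
\]
Comparing volumes shows that $\abs{\Sigma_R}\geq cR^{d-1}$ for some $c>0$ and all
large $R$.

Given $x\in\Sigma_R$, choose $v\in A'$ for $t=\abs x-R$. For $u\in A$, the number
$\abs{x+v-u}-R$ is within $2\eta$ of $s_0-\langle u,\nu\rangle$. Hence
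$\abs{x+v-u}\leq R$ if and only if $\langle u,\nu\rangle>s_0$. It follows that
$\abs{F_R(x+v)-h(s_0)}\leq\abs{h(s_0)}/2$. Each point $z=x+v$ arises from at most
$\abs{A'}$ points $x$. By \eqref{eq:parseval},
\[
\sigma_{\Lambda_R}^2\geq\frac{c\,\abs{h(s_0)}^2}{4\abs{A'}}\,R^{d-1}
\]
for all large $R$, which proves (i).\qed

\end{document}
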